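# How Far from LATE Can Continuously Updated GMM Be? Compliance Rates and the CUE Estimand in Stratified IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects vary, the estimand of continuously updated GMM (CUE) can fall outside the range of the local average treatment effects. We study how far outside it can fall in designs with one binary instrument per stratum. If compliers are a majority in every stratum, the estimand exists, and its distance from that range is at most an explicit multiple of the range's length. The multiple does not depend on the outcome distribution or on the number and sizes of the strata. One half is the exact threshold at every assignment probability: at any lower compliance rate, two strata with treatment effects 1 and 3 can produce any real number. We also obtain the exact leading term of the worst case as noncompliance vanishes. Limited-information maximum likelihood has no such threshold: its estimand can be any real number at any positive rate of noncompliance.

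## 1 Introduction

An analyst of a multi-site experiment with noncompliance has one instrument per site and several ways to pool them. Take two sites of equal size in which an offer of treatment is assigned by a fair coin. Treatment raises every outcome by 1 in the first site and by 3 in the second, and noncompliers are split evenly between always-takers and never-takers. Two-stage least squares, two-step GMM and iterated GMM all have estimands between 1 and 3. With 40 percent compliers, the estimand of continuously updated GMM (CUE) can be $-17$, or any other number. With 90 percent compliers it lies between 0.71 and 3.29, whatever the distribution of untreated outcomes. The estimand of limited-information maximum likelihood (LIML) can be any number in both cases.

Chow and Kasahara (2026) show why CUE can leave the range of the local average treatment effects (LATEs). Its estimand is a weighted sum of instrument-specific Wald estimands plus a *variance-score remainder*, which they compute in closed form when the weighting matrix is diagonal. The formula involves the estimand itself and does not say how large the remainder can be. We take up three questions that it raises. Do the LATE assumptions limit the remainder? In which designs? And how large is the worst case?

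The first answer is a bound. In each stratum, write the correlation between the moment function and the first-stage moment as $\sin\vartheta_\ell$, and call $\vartheta_\ell$ the *endogeneity angle*. If these angles, together with zero, fit in an interval shorter than a right angle, then the CUE criterion has a minimizer. Every minimizer is then within an explicit multiple of the spread of the LATEs from their range (Proposition 4). The criterion is not convex and can have many local minima, so the proof compares its value at a distant point with a weighted integral of its values elsewhere.

The second answer is a threshold. The shares of always-takers, compliers and never-takers, together with the assignment probability, determine exactly which endogeneity angles a valid instrument allows (Proposition 1). CUE is confined when the two largest allowable angles sum to less than a right angle, and unrestricted when they sum to more (Proposition 5). A complier majority always puts a design in the first case, and no smaller complier share does so in general (Corollary 6).

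The third answer concerns magnitudes. If the largest allowable angle is $\alpha$, the worst-case distance from the range of the LATEs is $\alpha/\pi+O(\alpha^2)$ times the length of that range. The worst case diverges as $\alpha$ approaches $\pi/4$ (Proposition 7). LIML, and a variant of CUE built on reduced-form residuals, have no comparable guarantee (Proposition 8).

The closest literature documents failures of LIML and CUE under heterogeneity. Kolesár (2013) shows that minimum-distance estimands, including LIML, can leave the convex hull of the LATEs. Andrews (2019) shows that the LIML estimand is a discontinuous function of the single-instrument estimands and can equal the whole parameter space. Our negative results perturb the flat criterion behind his finding; what they add is when the LATE model permits it. Ding and Yap (2026, Example 1) give a two-stratum example with complier share 0.005, LATEs of 0 and 2, and a CUE estimand of $-3.02$. These papers show that failure is possible. We know of no earlier result that confines the CUE estimand using only the LATE assumptions and the first stage.

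A second strand studies the CUE criterion of Hansen, Heaton and Yaron (1996) directly. Kleibergen and Zhan (2025) develop inference on its population minimizer. They argue that a structural reading requires the minimized criterion to lie below a measure of identification strength, which with one regressor is the limit of the criterion at infinity. We show that a complier majority guarantees this inequality. Moreira, Newey and Sharifvaghefi (2026) use the fact that the criterion is a rational function to compute its global minimum. We use the same fact to locate the minimizer. Bounds on endogeneity also appear in Angrist and Kolesár (2024), where they support inference in just-identified models.

Section 2 describes the model and the limit on endogeneity. Section 3 bounds the estimand, Section 4 establishes the threshold, and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework

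### 2.1 Setup and compliance types

We observe an outcome $Y$, a binary treatment $D$, a binary instrument $Z$ and a stratum $S\in\{1,\dots,L\}$. There are $L\ge2$ strata, with shares $\mu_\ell=\mathbb P(S=\ell)>0$.

**Assumption 1** (Validity and monotonicity). $D=D(Z)$, $Y=Y(D)$, $D(1)\ge D(0)$, and $(Y(0),Y(1),D(0),D(1))$ is independent of $Z$ given $S$.

Let $q_\ell=\mathbb P(Z=1\mid S=\ell)$. Let $a_\ell$, $c_\ell$ and $n_\ell$ be the shares of always-takers, compliers and never-takers in stratum $\ell$. We call $(q_\ell,a_\ell,c_\ell,n_\ell)$ the stratum's *first stage*; it is identified without outcome data. A *design* is a list of first stages. A *law* for a design adds stratum shares and a distribution of potential outcomes.

The Wald estimand of stratum $\ell$ equals its LATE (Imbens and Angrist, 1994):
$$W_\ell=\frac{\operatorname{Cov}(Y,Z\mid S=\ell)}{\operatorname{Cov}(D,Z\mid S=\ell)}=\mathbb E[Y(1)-Y(0)\mid D(1)>D(0),\,S=\ell].$$

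**Assumption 2** (Relevance and moments). The potential outcomes have finite second moments. For every $\ell$, $0<q_\ell<1$, $c_\ell>0$ and $\operatorname{Var}(Y-W_\ell D\mid S=\ell)>0$.

Every law considered below satisfies both assumptions. We call $[W_{\min},W_{\max}]$ the *Wald range* and write $\Delta$ for its length. When $\Delta>0$, the *overshoot* of a number is its distance from the Wald range divided by $\Delta$.

### 2.2 Moment conditions and the CUE criterion

A tilde denotes deviation from the stratum mean. The instruments are $Z_\ell=\tilde Z\,\mathbf 1\{S=\ell\}$, as in the saturated specification of Angrist and Imbens (1995). With $\gamma_\ell=\mathbb E[\tilde DZ_\ell]$, the moments and their second moments are
$$g_\ell(\beta)=\mathbb E[(\tilde Y-\beta\tilde D)Z_\ell]=\gamma_\ell(W_\ell-\beta),\qquad \Omega_\ell(\beta)=\mathbb E[(\tilde Y-\beta\tilde D)^2Z_\ell^2].$$
Cross moments between strata vanish. This is the diagonal structure of the Tennessee STAR analysis in Chow and Kasahara (2026), here with noncompliance allowed.

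**Definition 1.** A *CUE value* is a global minimizer over $\mathbb R$ of $Q(\beta)=\sum_\ell g_\ell(\beta)^2/\Omega_\ell(\beta)$.

Centering the second-moment matrix replaces $Q$ by $Q/(1-Q)$ and leaves the minimizers unchanged (Newey and Smith, 2004).

Let $U_\ell=\tilde Y-W_\ell\tilde D$ and $\langle V,V'\rangle_\ell=\mathbb E[VV'Z_\ell^2]/\mathbb E[Z_\ell^2]$. The *scale* and the *endogeneity angle* of stratum $\ell$ are
$$\sigma_\ell=\frac{\|U_\ell\|_\ell}{\|\tilde D\|_\ell},\qquad \vartheta_\ell=\arcsin\frac{\langle U_\ell,\tilde D\rangle_\ell}{\|U_\ell\|_\ell\,\|\tilde D\|_\ell}.$$
Expanding $\Omega_\ell$ around $W_\ell$ gives
$$Q(\beta)=\sum_{\ell=1}^LR_\ell f_\ell(\beta),\qquad f_\ell(\beta)=\frac{(\beta-W_\ell)^2}{|\beta-\zeta_\ell|^2},\qquad \zeta_\ell=W_\ell+\sigma_\ell(\sin\vartheta_\ell+i\cos\vartheta_\ell),\tag{1}$$
where $R_\ell=\gamma_\ell^2/\mathbb E[\tilde D^2Z_\ell^2]>0$. The ratio $R_\ell/\mu_\ell$ depends only on the first stage. Outcomes therefore enter the criterion only through $W_\ell$ and the complex *pole* $\zeta_\ell$. As $|\beta|\to\infty$, the criterion tends to $Q_\infty=\sum_\ell R_\ell$.

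### 2.3 Compliance limits endogeneity

For a first stage $(q,a,c,n)$, define
$$N=an+acq^2+nc(1-q)^2,\qquad M=cq(1-q)+c^2(1-2q)^2,\qquad \alpha=\arctan\sqrt{N/M}.\tag{2}$$
We call $\alpha\in[0,\pi/2)$ the *design angle*. It is zero exactly when $c=1$.

**Proposition 1** (Attainable endogeneity). *Every law satisfies $|\vartheta_\ell|\le\alpha_\ell$ for all $\ell$. Conversely, fix a design and stratum shares. Any values $W_\ell\in\mathbb R$, $\sigma_\ell>0$ and $\vartheta_\ell\in[-\alpha_\ell,\alpha_\ell]$ arise from some law in which everyone in stratum $\ell$ has treatment effect $W_\ell$.*

Treatment is randomized within each compliance type. Only the variation in treatment *between* types, which $N$ measures, can be correlated with the residual at the LATE.

## 3 Bounding the CUE estimand

Throughout this section,
$$-v\le\vartheta_\ell\le u\ \text{ for all }\ell,\qquad u,v\ge0,\qquad u+v<\pi/2.\tag{3}$$

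### 3.1 Existence

**Lemma 2** (Existence). *Under (3), $\inf Q<Q_\infty$. In particular, a CUE value exists.*

The proof explains where the right angle comes from. Integrated symmetrically over the real line, $f_\ell-1$ has the sign of $\tan^2\vartheta_\ell-1$. A stratum with $|\vartheta_\ell|<\pi/4$ therefore pulls the criterion below its limit on average.

### 3.2 Distance from the Wald range

Set $K(0,v)=1$. For $u>0$, put $m=\pi/u>2$ and define
$$\Psi(u,v)=\inf_{0<B<u}\frac{\sin((m-1)B)}{\sin(mB)}\cdot\frac{\cos(B+v)}{\cos v},\qquad K(u,v)=\frac{m-1}{m\Psi(u,v)-1}.\tag{4}$$

**Lemma 3** (A closed-form bound on $K$). *If $u>0$, $v\ge0$ and $u+v<\pi/2$, then $1/m<\Psi(u,v)\le1-1/m$ and*
$$1<K(u,v)\le\frac{\pi-u}{\pi-2u}\cdot\frac{\cos v}{\cos(u+v)}.$$

**Proposition 4** (Confinement of CUE). *Under (3), every CUE value $\beta^{\rm CUE}$ satisfies*
$$W_{\max}-K(v,u)\,\Delta\ \le\ \beta^{\rm CUE}\ \le\ W_{\min}+K(u,v)\,\Delta.$$

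The constants do not involve $L$, the stratum shares or the residual variances. With diagonal weighting, the Wald-share component in Chow and Kasahara's decomposition lies in the Wald range. Their variance-score remainder therefore lies in $[-K(v,u)\Delta,\ K(u,v)\Delta]$. Taking $u=0$ also shows that CUE can exceed $W_{\max}$ only if some stratum has a positive endogeneity angle.

*Remark 1.* Lemma 2 and Proposition 4 use only the form (1). They hold for any linear IV criterion with one regressor, nonzero first stages and a diagonal second-moment matrix, provided its angles satisfy (3). This includes the sample criterion, with sample Wald estimates and sample angles.

## 4 The compliance threshold

### 4.1 Classification of designs

Label the strata so that $\alpha_1\ge\alpha_2\ge\dots\ge\alpha_L$.

**Proposition 5** (Classification). *Fix a design.*

*(a) CUE values lie in the Wald range under every law if and only if $c_\ell=1$ for all $\ell$.*

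*(b) Suppose $\alpha_1+\alpha_2<\pi/2$. Then every law has a CUE value, and every CUE value is within*
$$\bigl[\max\{K(\alpha_1,\alpha_2),K(\alpha_2,\alpha_1)\}-1\bigr]\,\Delta$$
*of the Wald range.*

*(c) Suppose $\alpha_1+\alpha_2>\pi/2$. Then there are stratum shares with the following property. For all $W_1,\dots,W_L$ with $W_1\ne W_2$, all $b\in\mathbb R$ and all $\epsilon>0$, some law with constant effect $W_\ell$ in stratum $\ell$ has a CUE value, and all of its CUE values are within $\epsilon$ of $b$. If $L=2$, the CUE value can be made unique and equal to $b$. If strata 1 and 2 have the same first stage, any shares with $\mu_1=\mu_2$ have the property.*

When $L=2$ and $\alpha_1+\alpha_2=\pi/2$, the construction for (c) gives a constant criterion, so every real number is a CUE value. With two strata, the condition in (b) is thus both necessary and sufficient for a finite bound.

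The threshold has a simple form in terms of compliance. With $d=1-2q$, the quantities in (2) satisfy
$$4(M-N)=(2c-1)(1+2cd^2)+(a-n+cd)^2.\tag{5}$$
The design angle is below $\pi/4$ exactly when this expression is positive.

**Corollary 6** (Majority compliance).

*(a) Suppose every stratum has either $c_\ell>1/2$, or both $q_\ell=1/2$ and $c_\ell^2>4a_\ell n_\ell$. Then $\alpha=\max_\ell\alpha_\ell<\pi/4$. Every law has a CUE value, and the distance of any CUE value from the Wald range is at most*
$$\{K(\alpha,\alpha)-1\}\,\Delta\ \le\ \left\{\frac{\pi-\alpha}{\pi-2\alpha}\cdot\frac{\cos\alpha}{\cos2\alpha}-1\right\}\Delta.$$

*(b) For every $q\in(0,1)$ and $c\in(0,1/2)$, there are shares $a$ and $n$ such that two equally large strata with first stage $(q,a,c,n)$, and any two distinct constant effects, can have any real number as their unique CUE value.*

Under one-sided noncompliance, $a_\ell n_\ell=0$. Balanced experiments of this kind fall under (a) at every positive take-up rate.

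To obtain the example in the Introduction, take $q=1/2$, $c=0.4$ and $a=n=0.3$, so that $\tan^2\alpha=1.5$. With $W_1=1$ and $W_2=3$, Proposition 1 allows $\zeta_1=\zeta_2=2.01+0.9i$. The criterion is proportional to $\{(\beta-2)^2+1\}/\{(\beta-2.01)^2+0.81\}$, whose minimizer is approximately $-17.04$.

### 4.2 The size of the worst case

Fix a first stage with design angle $\alpha\in(0,\pi/4)$. Let $\mathcal O(\alpha)$ be the supremum of the overshoot of a CUE value, taken over all $L$ and all laws with $\Delta>0$ whose strata share that first stage. By Proposition 1 and (1), it depends only on $\alpha$.

**Proposition 7** (Worst-case overshoot).

*(a) $\alpha/\pi\le\mathcal O(\alpha)\le K(\alpha,\alpha)-1$. In particular, $\mathcal O(\alpha)=\alpha/\pi+O(\alpha^2)$ as $\alpha\downarrow0$.*

*(b) $\mathcal O(\alpha)\to\infty$ as $\alpha\uparrow\pi/4$.*

When $q=1/2$ and $a=n$, the design angle is $\arcsin\sqrt{1-c}$. The worst-case overshoot is then asymptotic to $\sqrt{1-c}/\pi$ as $c\uparrow1$. Table 1 shows that the upper and lower bounds are close at high compliance rates.

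**Table 1.** Bounds on the worst-case overshoot when $q=1/2$ and $a=n$.

| Complier share $c$ | 0.99 | 0.90 | 0.75 | 0.60 |
|---|---|---|---|---|
| Lower bound $\alpha/\pi$ | 0.03 | 0.10 | 0.17 | 0.22 |
| Upper bound $K(\alpha,\alpha)-1$ | 0.03 | 0.14 | 0.36 | 0.96 |
| Closed-form upper bound | 0.05 | 0.34 | 1.17 | 4.37 |

*Notes:* Entries are rounded to two decimals. The middle row evaluates the one-dimensional infimum in (4) numerically. For $c<1/2$ the worst case is infinite.

### 4.3 LIML and reduced-form weighting

Two related estimands differ from CUE only in the denominator of the criterion. The *LIML value* minimizes
$$\frac{\sum_\ell g_\ell(\beta)^2/\mathbb E[Z_\ell^2]}{\mathbb E[(\tilde Y-\beta\tilde D)^2]}.$$
The *reduced-form CUE value* minimizes $Q$ after $\tilde Y$ and $\tilde D$ in $\Omega_\ell$ are replaced by $Y-\mathbb E[Y\mid Z,S]$ and $D-\mathbb E[D\mid Z,S]$. This is the population version of the heteroskedasticity-robust weighting used by Moreira, Newey and Sharifvaghefi (2026).

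**Proposition 8** (Absence of a threshold). *Consider two equally large strata with the same first stage and with constant effects $W_1\neq W_2$. Let $b\in\mathbb R$.*

*(a) If $c<1$, some such law has $b$ as its unique LIML value.*

*(b) If $q=1/2$ and $an>0$, some such law has $b$ as its unique reduced-form CUE value.*

The guarantee for CUE thus relies on two features. Each moment is divided by its own stratum's second moment, and that second moment is computed from structural residuals. Under constant effects, neither choice affects the estimand.

## 5 Conclusion

The first stage limits how far continuously updated GMM can move from the LATEs. In a stratified design, the estimand stays in their range for all laws only under perfect compliance. With a complier majority it stays within a bounded multiple of their spread. Below one half it can be unrelated to them. Because the design angles require no outcome data, a researcher can tell which case applies before estimating any effect.

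The results assume a diagonal second-moment matrix, with stratum effects removed before the criterion is formed. They do not cover overlapping instruments, such as cumulative leniency thresholds. We have not determined $\mathcal O(\alpha)$ exactly between the bounds of Proposition 7, or settled the boundary case $\alpha_1+\alpha_2=\pi/2$ for more than two strata.

## Appendix: Proofs

We drop the stratum index when it is clear. Write $\zeta=\xi+is$ and $t=\tan\vartheta$, so that $\zeta-W=s(t+i)$. Direct calculation gives
$$f(\beta)-1=\frac1s\operatorname{Im}\frac{(\zeta-W)^2}{\beta-\zeta}=\frac{2ts(\beta-\xi)+(t^2-1)s^2}{(\beta-\xi)^2+s^2}\tag{A.1}$$
and
$$f'(\beta)=\frac{2\sigma(\beta-W)\{\sigma-(\beta-W)\sin\vartheta\}}{|\beta-\zeta|^4}.\tag{A.2}$$

### A.1 Proof of Proposition 1

Work within one stratum. Let $\mathbb E^*$ denote expectation when $\mathbb P(Z=1)$ is changed from $q$ to $1-q$ and the distribution of types and potential outcomes is held fixed. Then
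$$\langle V,V'\rangle=(1-q)\,\mathbb E[VV'\mid Z=1]+q\,\mathbb E[VV'\mid Z=0]=\mathbb E^*[VV'].$$
Let $T$ be the conditional mean of $D$ given the type, under $\mathbb E^*$. It equals $1$, $1-q$ and $0$ for always-takers, compliers and never-takers, so $\operatorname{Var}(T)=N$. The within-type variance of $D$ is $cq(1-q)$, and $\mathbb E^*D-\mathbb ED=c(1-2q)$. Hence $\|\tilde D\|^2=N+M$.

Since $\mathbb EU=0$, $\operatorname{Cov}(U,Z)=0$ and $Z$ is binary, we have $\mathbb E[U\mid Z]=0$ and thus $\mathbb E^*U=0$. The variable $D-T$ vanishes for noncompliers, so
$$\mathbb E^*[U(D-T)]=cq(1-q)\,\mathbb E[Y(1)-Y(0)-W\mid\text{complier}]=0.$$
It follows that $\langle U,\tilde D\rangle=\mathbb E^*[U(T-\mathbb ET)]$. By Cauchy–Schwarz, $\sin^2\vartheta\le N/(N+M)=\sin^2\alpha$.

For the converse, let $\varepsilon$ be an independent standard normal variable. Set
$$Y(0)=\lambda T+\omega\varepsilon,\qquad Y(1)=Y(0)+W.$$
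Then $\langle U,\tilde D\rangle=\lambda N$ and $\|U\|^2=\lambda^2N+\omega^2$. If $N>0$, the required $(\sigma,\vartheta)$ is obtained from
$$\lambda=\frac{(N+M)\sigma\sin\vartheta}{N},\qquad \omega^2=(N+M)\sigma^2\Bigl(1-\frac{\sin^2\vartheta}{\sin^2\alpha}\Bigr)\ge0.$$
If $N=0$, take $\lambda=0$ and $\omega^2=M\sigma^2$. ∎

### A.2 Proof of Lemma 2

Suppose $Q\ge Q_\infty$ everywhere. By (A.1),
$$Q(\beta)-Q_\infty=\frac2\beta\sum_\ell R_\ell s_\ell t_\ell+O(\beta^{-2})\qquad\text{as }\beta\to\pm\infty,$$
so $\sum R_\ell s_\ell t_\ell=0$. Integrating (A.1) over $[-X,X]$ and letting $X\to\infty$ gives $\pi\sum R_\ell s_\ell(t_\ell^2-1)\ge0$.

By (3), $(t_\ell-\tan u)(t_\ell+\tan v)\le0$ and $\tan u\tan v<1$. Multiply the first inequality by $R_\ell s_\ell$ and sum over $\ell$. The linear term drops out, leaving
$$\sum R_\ell s_\ell t_\ell^2\le\tan u\tan v\sum R_\ell s_\ell<\sum R_\ell s_\ell,$$
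a contradiction. Since $Q$ is continuous and tends to $Q_\infty$, its infimum is attained. ∎

### A.3 Proof of Lemma 3

Let $r(B)=\sin((m-1)B)/\sin(mB)$. Because $\sin y/y$ decreases on $(0,\pi)$,
$$r(B)\ge1-1/m\qquad\text{for }0<B<u.\tag{A.3}$$

Put $B'=u-B$, so that $mB'=\pi-mB$. Then $r(B)=\cos B-\sin B\cot(mB)$ and $r(B')=\cos B'+\sin B'\cot(mB)$. Therefore
$$r(B)\sin B'+r(B')\sin B=\sin u.$$
The ratio of the second term to the first is $H(B')/H(B)$, where $H(y)=\sin((m-1)y)/\sin y$. On $(0,u)$ we have $H\ge1$, since $y\le(m-1)y\le\pi-y$. We also have $H\le m-1$, since $\sin y/y$ decreases. The ratio is thus at most $m-1$, which gives
$$r(B)\sin B'\ge\frac{\sin u}{m}.\tag{A.4}$$

Let $\chi=\cos(u+v)/\cos v\in(0,1)$. Use the identity
$$\sin u\cos(B+v)=\sin B'\cos v+\sin B\cos(u+v)$$
and the inequality $\sin B\ge\sin u-\sin B'$ to obtain
$$\frac{\cos(B+v)}{\cos v}\ge(1-\chi)\frac{\sin B'}{\sin u}+\chi.$$
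Multiplying by $r(B)$ and applying (A.3) and (A.4) yields $\Psi\ge1/m+\chi(1-2/m)$. Letting $B\downarrow0$ in (4) yields $\Psi\le1-1/m$. The bounds on $K$ follow by substitution. ∎

### A.4 Proof of Proposition 4

Replacing $Y$ by $-Y$ reverses the signs of all $W_\ell$, all $\vartheta_\ell$ and all CUE values. It therefore suffices to prove the upper bound. If $u=0$, (A.2) shows that $Q$ is strictly increasing beyond $W_{\max}$, and the bound follows.

Now let $u>0$, write $\Psi=\Psi(u,v)$, and fix $b>W_{\min}+K(u,v)\Delta$. Then $b>W_{\max}$. With $\kappa=2/m\in(0,1)$, we find $x_0>0$ such that every stratum satisfies
$$I_\ell=\int_{x_0}^\infty\{f_\ell(b-1/x)-f_\ell(b)\}\,(x-x_0)^{-\kappa}\,dx<0.\tag{A.5}$$
Summing with weights $R_\ell$ then shows that $Q(b-1/x)<Q(b)$ for some $x$, so $b$ is not a CUE value.

*Choice of $x_0$.* By (4), the inequality imposed on $b$ is equivalent to
$$\frac{1-\Psi}{b-W_{\max}}<\frac{1-1/m}{b-W_{\min}}.$$
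Choose $x_0$ strictly between these two positive numbers. Then $\tau_\ell=x_0(b-W_\ell)$ satisfies
$$1-\Psi<\tau_\ell<1-1/m\qquad\text{for every }\ell.\tag{A.6}$$

*Evaluation of the integral.* Fix a stratum. Put $w=1/(b-W)>0$ and $z=1/(b-\zeta)$. Then $\operatorname{Im}z>0$ and $x_0=\tau w$. Substitution, followed by the partial-fraction identity in (A.1), gives
$$\frac{f(b-1/x)}{f(b)}=\frac{(x-w)^2}{|x-z|^2}=1+\frac1{\operatorname{Im}z}\operatorname{Im}\frac{(z-w)^2}{x-z}.$$
For $\lambda\notin(-\infty,0]$, the beta integral gives $\int_0^\infty y^{-\kappa}(y+\lambda)^{-1}dy=\pi\lambda^{-\kappa}/\sin(\pi\kappa)$, with the principal branch. Hence $I$ converges absolutely and is a positive multiple of
$$\operatorname{Im}\{(w-z)^2(x_0-z)^{-\kappa}\}.$$

Consider the triangle with vertices $0$, $w$ and $z$. Let $A$ and $B$ be its angles at $0$ and $w$. The point $x_0$ lies on its base. Let $B_0$ be the angle at $x_0$ in the triangle $(0,x_0,z)$, and put $A_0=\pi-B_0$. Then $\arg(w-z)=-B$ and $\arg(x_0-z)=-B_0$, so $I$ has the sign of $\sin(2B_0/m-2B)$. It is enough to show that
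$$m(B-\pi/2)<B_0<mB.\tag{A.7}$$

*Geometry.* The number $\zeta-W=(z-w)/(zw)$ has argument $\pi-A-B$. By (1), this argument is also $\pi/2-\vartheta$. Hence $A+B=\pi/2+\vartheta$. The law of sines, applied to the large triangle and to its two parts, gives
$$1-\tau=\frac{\sin(B_0-B)}{\sin B_0}\cdot\frac{\cos(B-\vartheta)}{\cos\vartheta},\qquad \tau=\frac{\sin(A_0-A)}{\sin A_0}\cdot\frac{\cos(A-\vartheta)}{\cos\vartheta}.\tag{A.8}$$
For fixed $C\in(0,\pi)$, the function $y\mapsto\sin(y-C)/\sin y=\cos C-\sin C\cot y$ increases on $(0,\pi)$.

Suppose $B_0\ge mB$. Then $B<u$, because $B_0<\pi$. Since $\vartheta\ge-v$,
$$\frac{\cos(B-\vartheta)}{\cos\vartheta}=\cos B+\sin B\tan\vartheta\ge\frac{\cos(B+v)}{\cos v}>0.$$
The first equation in (A.8) now gives $1-\tau\ge r(B)\cos(B+v)/\cos v\ge\Psi$. This contradicts (A.6).

Suppose instead that $B_0\le m(B-\pi/2)=m(\vartheta-A)$. Then $0<A<\vartheta\le u$, so $\cos(A-\vartheta)\ge\cos\vartheta$. Also $A_0\ge\pi-m\vartheta+mA\ge mA$. The second equation in (A.8), together with (A.3), gives $\tau\ge r(A)\ge1-1/m$. This also contradicts (A.6).

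Thus (A.7) holds, which proves (A.5). ∎

### A.5 Proof of Proposition 5

*Part (a).* If every $c_\ell=1$, apply Lemma 2 and Proposition 4 with $u=v=0$.

Otherwise $\alpha_1>0$. Use Proposition 1 to give stratum 1 the values $W_1=0$, $\vartheta_1=\alpha_1$ and $\sigma_1<\sin\alpha_1$. Give every other stratum $W_\ell=1$, $\vartheta_\ell=0$ and $\sigma_\ell=1$. Then $Q$ is proportional to $f_2+\eta f_1$, where $\eta\downarrow0$ as $\mu_1\downarrow0$.

By (A.2), $f_1'(1)<0$, so $f_1\ge f_1(1)$ on some interval $[1-\delta,1]$. On $(-\infty,1-\delta]$ we have $f_2\ge f_2(1-\delta)>0$. For small $\eta$, it follows that $Q\ge Q(1)$ on $(-\infty,1]$ and that $Q(1)<Q_\infty$. Since $Q'(1)<0$, CUE values exist and all exceed $1=W_{\max}$.

*Part (b).* By Proposition 1, all angles lie in $[-\alpha_2,\alpha_1]$ if $\vartheta_1\ge0$, and in $[-\alpha_1,\alpha_2]$ otherwise. Apply Lemma 2 and Proposition 4.

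*Part (c).* The hypothesis says that $\tan\alpha_1\tan\alpha_2>1$. We can therefore choose shares such that
$$\cot^2\alpha_2<R_2/R_1<\tan^2\alpha_1.$$
If the two strata have the same first stage, $\mu_1=\mu_2$ achieves this. Define the monic quadratics
$$P_0(\beta)=\frac{R_1(\beta-W_1)^2+R_2(\beta-W_2)^2}{R_1+R_2},\qquad P_\eta(\beta)=(1+\eta)P_0(\beta)-\eta(\beta-b)^2.$$
The root of $P_0$ in the upper half-plane is
$$\frac{R_1W_1+R_2W_2+i\,|W_1-W_2|\sqrt{R_1R_2}}{R_1+R_2}.$$
Used as the pole of both strata, it gives $\tan^2\vartheta_1=R_2/R_1$ and $\tan^2\vartheta_2=R_1/R_2$. Both angles are strictly inside their allowable intervals. By continuity, the same is true of the corresponding root of $P_\eta$ for small $\eta>0$. By Proposition 1 we may give both strata that pole. Then
$$R_1f_1+R_2f_2=(R_1+R_2)\frac{P_0}{P_\eta}=\frac{R_1+R_2}{1+\eta}\left\{1+\eta\,\frac{(\beta-b)^2}{P_\eta(\beta)}\right\}.\tag{A.9}$$
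This is uniquely minimized at $b$, which settles $L=2$.

Outside $(b-\epsilon,b+\epsilon)$, (A.9) exceeds its minimum by at least some $\delta>0$. For $\ell\ge3$, take $\vartheta_\ell=0$ and $\sigma_\ell$ so large that $\sum_{\ell\ge3}R_\ell f_\ell(b)<\delta$. Since these strata contribute nonnegatively, $Q>Q(b)$ outside that interval. The claim follows.

In the boundary case with $L=2$, take $R_2/R_1=\tan^2\alpha_1$ and $\eta=0$. Both angles are allowable, and (A.9) is constant. ∎

### A.6 Proof of Corollary 6

In the notation of Section A.1, $2\mathbb E^*D-1=a-n+cd$. Since $D$ is binary,
$$4(N+M)=4\|\tilde D\|^2=1-(a-n+cd)^2+4c^2d^2.$$
Subtracting this from $8M=2c(1-d^2)+8c^2d^2$ proves (5).

The right side of (5) is positive when $c>1/2$. When $d=0$, it equals $c^2-4an$. Part (a) follows from Proposition 1, Lemmas 2 and 3, and Proposition 4 with $u=v=\alpha$.

For part (b), take $a=(1-c-cd)/2$ and $n=(1-c+cd)/2$. These are positive because $c<1/2$. The square in (5) vanishes, so $N>M$ and $\alpha>\pi/4$. Apply Proposition 5(c). ∎

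### A.7 Proof of Proposition 7

Since $R_\ell$ is proportional to $\mu_\ell$, Proposition 1 has the following consequence. Any finite positive combination of functions $f$ with $|\vartheta|\le\alpha$ is, up to a positive factor, the criterion of some law. By Lemma 2, that law has a CUE value.

Both constructions below have all $W_\ell\in[0,1]$. A CUE value $\beta>1$ then forces $\Delta>0$ and has overshoot at least $\beta-1$.

*Part (a).* The upper bound is Proposition 4. By Lemma 3 it is at most $\alpha/\pi+O(\alpha^2)$.

For the lower bound, fix $0<\kappa<2\alpha/\pi$, put $b=1+\kappa/2$, and fix $0<\epsilon<\kappa/2$. Let $\nu$ be the measure on $(0,1)$ with density $\pi^{-1}\sin(\pi\kappa)\,w^\kappa(1-w)^{-\kappa}$. Its mass is $\kappa$. Comparing expansions in powers of $1/z$ shows that
$$\Bigl(\frac z{z-1}\Bigr)^\kappa=1+\int\frac{\nu(dw)}{z-w},\qquad z\notin[0,1].$$
Multiply by $(z-b)^2$ and use $2b-\kappa=2$. For a real constant $C$,
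$$G(z):=(z-b)^2\Bigl(\frac z{z-1}\Bigr)^\kappa=(z-1)^2+C+\int\frac{(w-b)^2}{z-w}\,\nu(dw).\tag{A.10}$$

Let $f_{w,\sigma}$ have Wald estimand $w$, scale $\sigma$ and angle $\alpha$. Its pole is $w+i\sigma e^{-i\alpha}$. Define
$$F_\sigma(\beta)=\frac{\cos\alpha}\sigma\int\{f_{w,\sigma}(\beta)-1\}(w-b)^2\,\nu(dw)+\{(\beta-1)^2+C\}\sin2\alpha.$$
Put $z=\beta-i\sigma e^{-i\alpha}$. By (A.1) and (A.10), uniformly for $\beta\in[0,b]$ as $\sigma\downarrow0$,
$$F_\sigma(\beta)=-\operatorname{Im}\{e^{-2i\alpha}G(z)\}+O(\sigma)=|G(z)|\sin\{2\alpha-\arg G(z)\}+O(\sigma).$$

Since $\operatorname{Im}z<0$, the argument of $(z/(z-1))^\kappa$ lies in $(0,\pi\kappa)$. The argument of $(z-b)^2$ tends to zero uniformly for $\beta\in[0,b-\epsilon]$. Because $\pi\kappa<2\alpha<\pi/2$, the sine is bounded below by a positive constant on that interval for small $\sigma$. Moreover, $|G(z)|$ is bounded away from zero for $\beta\in[1/2,b-\epsilon]$, and $G(z)\to0$ when $\beta=b$. Thus there is $\delta>0$, not depending on $\sigma$, such that
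$$F_\sigma\ge-o(1)\ \text{on }[0,\tfrac12],\qquad F_\sigma\ge\delta-o(1)\ \text{on }[\tfrac12,b-\epsilon],\qquad F_\sigma(b)=o(1).$$

The function $F_\sigma(\beta)+\delta(\beta-1)^2$ is therefore at least $\delta/4-o(1)$ on $[0,b-\epsilon]$. At $b$ it equals $\delta\kappa^2/4+o(1)$. Fix $\sigma$ so small that its value at $b$ is strictly below its minimum on $[0,b-\epsilon]$.

This strict inequality survives two approximations, both uniform on $[0,b]$. First, replace the integral by a finite sum with positive weights. Second, replace $(\beta-1)^2$ by $\bar\sigma^2\bar f(\beta)$, where $\bar f$ has Wald estimand 1, angle 0 and a large scale $\bar\sigma$. Dropping the additive constant leaves the criterion $Q$ of a law, with $Q(b)<\min_{[0,b-\epsilon]}Q$.

All Wald estimands and angles of this law are nonnegative, so $Q$ decreases on $(-\infty,0]$ by (A.2). Every CUE value therefore exceeds $b-\epsilon$, and $\mathcal O(\alpha)\ge\kappa/2-\epsilon$. Let $\epsilon\downarrow0$ and $\kappa\uparrow2\alpha/\pi$.

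*Part (b).* Let $\mathcal D=\{\xi+is:0<s<\min(\xi,1-\xi)\}$. The functions $\beta\mapsto\operatorname{Re}(\beta-\zeta)^{-1}$, for $\zeta\in\mathcal D$, span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose a finite real signed measure annihilates them. Its Cauchy transform then has zero real part on the open set $\mathcal D$, so the transform is constant on the upper half-plane. It tends to zero at $i\infty$, so it vanishes. Stieltjes inversion shows that the measure is zero, and density follows from the Hahn–Banach and Riesz theorems.

Fix $b>2$. Choose a finite linear combination of these functions whose uniform distance from $-\max\{0,1-|\beta-b|\}$ is less than $1/3$. For $\zeta\in\mathcal D$, a stratum with pole $\zeta$ and angle $\pm\alpha$ has $W=\xi\mp s\tan\alpha\in[0,1]$. By (A.1), its function $f-1$ converges uniformly on $\mathbb R$ to $\pm2s\operatorname{Re}(\beta-\zeta)^{-1}$ as $\alpha\uparrow\pi/4$.

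Choose the signs to match the coefficients of the linear combination. For all $\alpha$ close enough to $\pi/4$, some positive combination of the functions $f-1$ is then within $1/3$ of the same target. Its minimizers lie in $(b-1,b+1)$, so $\mathcal O(\alpha)\ge b-2$. Since $b$ was arbitrary, the claim follows. ∎

### A.8 Proof of Proposition 8

*Part (a).* By rescaling $Y$ and adding a multiple of $D$, we may assume that the two effects are $\pm1$. Index the strata by these signs. Within a stratum, let $T^0=\mathbb E[D\mid\text{type}]$. Its variance is positive because $0<c<1$.

Set $Y(0)=\lambda T^0+\omega\varepsilon$, as in Section A.1, and define
$$h=\frac{\operatorname{Cov}(U,D)}{\operatorname{Var}(D)},\qquad k=\frac{\operatorname{Var}(U)}{\operatorname{Var}(D)}.$$
Varying $\lambda$ and $\omega$ produces every pair $(h,k)$ with $k>h^2\operatorname{Var}(D)/\operatorname{Var}(T^0)$. Take
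$$h_\pm=\mp h_0-\eta b,\qquad k_\pm=2h_0+\eta(1-b^2).$$
These values are attainable if $h_0>0$ is small and $\eta>0$ is then chosen small.

The numerator of the LIML criterion is proportional to $\beta^2+1$. Its denominator is proportional to
$$\tfrac12\sum_\pm\{(\beta\mp1)^2-2h_\pm(\beta\mp1)+k_\pm\}=(1+\eta)(\beta^2+1)-\eta(\beta-b)^2.$$
As in (A.9), the ratio is uniquely minimized at $b$.

*Part (b).* Because $\mathbb E[U\mid Z]=0$ within each stratum, switching to reduced-form residuals changes neither $U$ nor its inner product with the treatment residual. The squared norm of the treatment residual becomes
$$\operatorname{Var}^*(D)-c^2q(1-q)=N+M',\qquad M'=c(1-c)q(1-q).$$
Representation (1) and the proofs of Propositions 1 and 5(c) therefore apply with $M'$ in place of $M$. When $q=1/2$, we have $N-M'=an>0$. The modified design angle thus exceeds $\pi/4$, and the construction in (A.9) gives the result. ∎
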